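\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Identification of Dynamic Marginal Treatment Responses:\\
A Counterexample and a Short Proof of a Corrected Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Theorem 1 of Picchetti (2023) gives a formula for the marginal treatment response (MTR) to a self-selected sequence of treatments. This paper shows that the theorem is false as stated, already with two periods, continuous instruments and constant MTRs. I prove a corrected formula, in which the g-formula is applied first and the derivative is taken last. It holds for any number of periods and any integrable outcome, under the original assumptions and a support condition on the propensity scores. The proof is a telescoping product followed by a difference over a box. An example shows that without the support condition even a constant MTR can be unidentified. The original formula is recovered for one period, and for several periods under additional restrictions on the intermediate outcomes.
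\end{abstract}

\section{Introduction}

People who face the same treatment decision repeatedly can respond to what happened after their earlier decisions. An intermediate outcome is then both a consequence of one choice and a cause of the next. This complicates the use of instruments: the outcome must be held fixed to study the later choice, but holding it fixed distorts the distribution of the unobservable behind the earlier one.

\citet{picchetti} studies this problem in a model with one threshold-crossing decision per period. His Theorem 1 asserts that the marginal treatment response (MTR) is obtained by differentiating a regression with respect to all the propensity scores, holding past outcomes fixed, and then averaging over those outcomes with the g-formula. No proof of that statement is possible, simple or otherwise, because it is false. This paper gives a counterexample and a short proof of a corrected formula for the same parameter in the same model.

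The ingredients come from two literatures. In biostatistics, the g-formula and its proof by a telescoping product are due to \citet{robins}. \citet{gill} examine the null sets that arise when the variables in it are continuous.

In econometrics, differentiation with respect to a propensity score is the method of \citet{hv}, and \citet{brinch} and \citet{mogstad} work with one MTR at a time. The closest result to mine is Theorem 3.1 of \citet{lee}, which identifies MTRs by cross derivatives when several thresholds are functions of the instruments. Their Section 4.3 discusses, under overlap conditions, a two-period model in which the second choice depends on the first outcome. The last step of my proof is their idea, proved here directly. The recursive outcome model is that of \citet{han}. \citet{frolich} use separate instruments for a treatment and a mediator, and \citet{sojitra} treat binary instruments as the sequentially randomized variables to identify dynamic local average effects. The proposal to combine MTRs with the g-formula is Picchetti's.

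I first show that the original formula fails in a simple two-period model. I then show what the g-formula does compute when the scores are held fixed: the mean potential outcome of the individuals whose resistances to treatment lie in a given rectangle. Multiplying by the volume of the rectangle and differentiating gives the MTR. Besides the original assumptions, this needs a finite mean and instruments that move the scores over a common open set for every outcome history. The support condition cannot simply be omitted.

The argument is short because it never differentiates anything conditional on past outcomes. It treats all treatment sequences and all types of outcome at once, and it assumes no smoothness. It uses no earlier identification theorem.

\textbf{Organization of the paper:} Section 2 sets up the model. Section 3 contains the counterexample and the corrected theorem, Section 4 illustrates the support condition, and Section 5 concludes. Proofs are in the Appendix.

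\section{Framework}

In period $k$ we observe an instrument $Z_k$, a treatment $D_k\in\{0,1\}$ and a real outcome $Y_k$. Superscripts denote histories, so $Y^k=(Y_1,\dots,Y_k)$, and histories of length zero are empty. Let $H_k=(Y^k,D^k,Z^k)$. Everything is conditional on baseline covariates, which I omit. The Lebesgue measure of a set $B$ is $|B|$.

Potential outcomes are generated recursively by
\[
Y_k(d^k)=\mu_k\big(Y_1(d^1),\dots,Y_{k-1}(d^{k-1}),\,d^k,\,U_k(d^k)\big).
\]
Fix a horizon $t$, and drop the superscript from histories of length $t$. The assumptions of \citet{picchetti} are as follows.

\medskip\noindent
\textbf{Assumption NA:} $Y_k=Y_k(d^k)$ whenever $D^k=d^k$.

\medskip\noindent
\textbf{Assumption C:} $D_k=\one\{V_k\le P_k\}$, where $P_k=\pi_k(Y^{k-1},D^{k-1},Z^k)\in[0,1]$ and $V_k$ is uniform on $(0,1)$ given $H_{k-1}$.\footnote{This is the normalized form in which the source uses the assumption. It starts from a continuously distributed choice error and defines $V_k$ as the conditional rank of that error given $H_{k-1}$.}

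\medskip\noindent
\textbf{Assumption SX:} For each $d\in\{0,1\}^t$, the vector $(U_1(d^1),\dots,U_t(d^t),V)$ is independent of $Z$.

\medskip
These assumptions imply $P_k=\Pr(D_k=1\mid H_{k-1},Z_k)$, as verified in the Appendix, so the scores can be treated as observed.

Now fix a sequence $d$ and write $W_k=Y_k(d^k)$. The parameter of interest is the MTR
\[
m_d(v)=\E[W_t\mid V=v].
\]
Marginal treatment effects are differences of two such functions. Let $s=1$ if $d$ has an even number of zeros and $s=-1$ otherwise. The resistances that lead to the choices $d^k$ at scores $p^k$ form the rectangle
\[
R(p^k)=I_1(p_1)\times\dots\times I_k(p_k),\qquad
I_j(u)=\begin{cases}[0,u]&\text{if }d_j=1,\\ (u,1]&\text{if }d_j=0.\end{cases}
\]

A derivative with respect to the scores at a fixed outcome history has meaning only if the scores vary at that history. I make this requirement explicit. Let $O\subseteq(0,1)^t$ be open, and let
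\[
q(y^{t-1},z)=\big(\pi_k(y^{k-1},d^{k-1},z^k)\big)_{k=1}^t .
\]

\noindent
\textbf{Assumption S:} For almost every value $y^{t-1}$ of $W^{t-1}$, we have $\Pr(q(y^{t-1},Z)\in B)>0$ for every Borel set $B\subseteq O$ with $|B|>0$.

\medskip
It suffices that $q(y^{t-1},Z)$ have a positive density on $O$ for each outcome history. The set $O$ may be arbitrarily small.

\section{Identification}

Let $F_k(dy_k\mid y^{k-1},p^k)$ be the distribution of $Y_k$ given $Y^{k-1}=y^{k-1}$, $D^k=d^k$ and $P^k=p^k$. Put
\[
h(y^{t-1},p)=\E\big[\one\{D=d\}Y_t\mid Y^{t-1}=y^{t-1},P=p\big],
\qquad
\partial=\frac{\partial^t}{\partial p_1\cdots\partial p_t}.
\]
Theorem 1 of \citet{picchetti} asserts that \textbf{NA}, \textbf{C} and \textbf{SX} imply
\begin{equation}\label{old}
s\int \partial h(y^{t-1},p)\prod_{k=1}^{t-1}F_k(dy_k\mid y^{k-1},p^k)=m_d(p).
\end{equation}
The weights there are written conditionally on $Z^k$ instead of $P^k$. In the counterexamples to \eqref{old} below $P=Z$, so this makes no difference.

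\subsection{Two-period toy model}

Let $Z_1,Z_2,V_1,V_2,\varepsilon$ be independent and uniform on $(0,1)$. Given continuous functions $a_0,a_1:(0,1)\to(0,1)$ and an affine function $b$, set
\begin{equation}\label{toy}
P_k=Z_k,\qquad Y_1(d_1)=\one\{\varepsilon\le a_{d_1}(V_1)\},\qquad Y_2(d_1,d_2)=b(V_1)\,Y_1(d_1).
\end{equation}
Generate treatments and observed outcomes as in \textbf{C} and \textbf{NA}. All four assumptions hold, with $O=(0,1)^2$. Take $d=(1,1)$, so that $m_d(p)=b(p_1)a_1(p_1)$, and define
\[
N(u)=\int_0^u a_1(v)\,dv,\qquad N_b(u)=\int_0^u b(v)a_1(v)\,dv,\qquad f(u)=N(u)+\int_u^1a_0(v)\,dv .
\]
Then $\Pr(Y_1=1\mid P=p)=f(p_1)$ and $F_1(\{1\}\mid p_1)=N(p_1)/p_1$. Also $h(0,p)=0$ and $h(1,p)=p_2N_b(p_1)/f(p_1)$. The left side of \eqref{old} is therefore
\begin{equation}\label{lhs}
\frac{N(p_1)}{p_1}\left(\frac{N_b}{f}\right)'(p_1).
\end{equation}
Two choices with $b=1$ refute the formula.

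\begin{itemize}
\item Let $a_0=1/3$ and $a_1=2/3$. There is no selection on unobservables, and the MTR is the constant $2/3$. But \eqref{lhs} equals $4/\big(3(1+p_1)^2\big)$.
\item Let $a_0(v)=a_1(v)=v$. Treatment has no effect on anyone, and the MTR is $p_1$. But \eqref{lhs} equals $p_1^2$, which integrates to $1/3$ although $\E[Y_2(1,1)]=1/2$.
\end{itemize}

Both MTRs are affine, so restricting the parameter space to linear MTRs does not help. The appendix of the source uses slightly different weights, which do not condition on the current treatment. This replaces $N(p_1)/p_1$ by $f(p_1)$. The first example then gives $2/\big(3(1+p_1)\big)$, which is again wrong.

Within this model, failure is the rule.

\begin{proposition}\label{p:toy}
In model \eqref{toy} with $d=(1,1)$, formula \eqref{old} holds for all $p\in(0,1)^2$ and all affine $b$ if and only if $a_0$ and $a_1$ equal the same constant.
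\end{proposition}

The original argument breaks at two places. It treats $V_1$ as uniform after conditioning on $Y_1$, which is realized later and is informative about $V_1$. It then averages over $Y_1$ with a distribution other than that of $Y_1(1)$ among the marginal individuals, those with $V_1=p_1$.

\subsection{Main Identification Result}

The correction is to finish the averaging before differentiating. Define the following function of the distribution of the data:
\begin{equation}\label{G}
G_d(p)=|R(p)|\int y_t\prod_{k=1}^{t}F_k(dy_k\mid y^{k-1},p^k),
\qquad |R(p)|=\prod_{k=1}^t p_k^{d_k}(1-p_k)^{1-d_k}.
\end{equation}
For a box $B=\prod_k(\alpha_k,\beta_k]$, let $\Delta_B$ take the difference between the values at $p_k=\beta_k$ and $p_k=\alpha_k$, in each coordinate in turn. To avoid smoothness assumptions, I read $\partial G_d(p)$ as the limit of $\Delta_BG_d/|B|$ along the cubes $B=\prod_k(p_k,p_k+\delta]$ as $\delta\downarrow0$. For a $t$ times continuously differentiable function this is the usual cross derivative.

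\begin{theorem}\label{main}
Let $t\ge1$ and $d\in\{0,1\}^t$. Assume \textbf{NA}, \textbf{C}, \textbf{SX}, \textbf{S} and $\E|Y_t(d)|<\infty$. For any choice of versions of the $F_k$,
\begin{equation}\label{rect}
G_d(p)=\E\big[Y_t(d)\one\{V\in R(p)\}\big]\qquad\text{for almost every }p\in O.
\end{equation}
The right side is the unique continuous version of $G_d$ on $O$. For this version,
\begin{equation}\label{new}
m_d(p)=s\,\partial G_d(p)
\end{equation}
at almost every $p\in O$, and at every $p\in O$ where $m_d$ is continuous. If $O=(0,1)^t$, then also $\E[Y_t(d)]=\int_O s\,\partial G_d(p)\,dp$.
\end{theorem}

Given the past potential outcomes, the scores along the path $d$ depend only on the instruments, so they are as good as randomized. Each factor in \eqref{G} then adds one side to the rectangle $R(p)$, which gives \eqref{rect}. In the toy model, $G_d(p)=p_2N_b(p_1)$, and its cross derivative is the true MTR $b(p_1)a_1(p_1)$.

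When the theorem applies to two sequences, it identifies their marginal treatment effect on $O$. If $O=(0,1)^t$, it also identifies their average treatment effect. It further yields cases in which the original formulas are valid.

\begin{corollary}\label{cor}
Under the assumptions of Theorem \ref{main}, the following hold at every point where \eqref{new} holds, with regressions taken in their continuous versions.
\begin{enumerate}
\item[(a)] Formula \eqref{old} is valid for $t=1$.
\item[(b)] Formula \eqref{old} is valid for $t\ge2$ under three further conditions:
\begin{enumerate}
\item[(i)] $\Pr(D^{t-1}=d^{t-1}\mid Y^{t-1},P)=|R(P^{t-1})|$ almost surely;
\item[(ii)] $F_1,\dots,F_{t-1}$ do not depend on the scores;
\item[(iii)] $h$ is $t$ times continuously differentiable in $p\in O$, and $h$ and these derivatives are bounded, locally uniformly in $p$, by a function of $y^{t-1}$ that is integrable under $\prod_{k<t}F_k$.
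\end{enumerate}
\item[(c)] If no $\pi_k$ depends on past outcomes, then $m_d(p)=s\,\partial\,\E[\one\{D=d\}Y_t\mid q(Z)=p]$.
\end{enumerate}
\end{corollary}

Part (c) is the source's variant without the g-formula, with the scores evaluated along the fixed sequence $d$.

\section{Examples}

Assumption \textbf{S} holds in the simulation design described in the appendix of \citet{picchetti}. For fixed covariates, $d_1$ and $y_1$, the two scores there are logistic transforms of $Z_1+c_1$ and $Z_1+Z_2+c_2$, with constants $c_1,c_2$ and independent normal instruments. They have a positive density on $(0,1)^2$, so Theorem \ref{main} identifies all the MTRs and average effects in that design.

The situation changes when the first outcome sends people to separate ranges of the second score, as when a program mainly recruits those who did badly in the first year. Then there may be no valid formula of any kind.

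\begin{proposition}\label{p:supp}
Let $t=2$ and let $Z$ have any distribution on $(0,1)^2$, discrete or continuous. There are models satisfying \textbf{NA}, \textbf{C} and \textbf{SX}, with binary outcomes and each $\pi_k$ strictly increasing in $z_k$, that generate the same distribution of the data but in which $m_{(1,1)}$ equals different constants.
\end{proposition}

Thus the three original assumptions do not suffice for identification, even when they are combined with continuous instruments or with linear MTRs.

\section{Conclusion}

The formula in Theorem 1 of \citet{picchetti} is incorrect, but its identification conclusion survives for integrable outcomes on any open set where the scores have common support. Holding the scores fixed in the g-formula recovers the mean potential outcome over a rectangle of resistances, and the MTR follows from one cross derivative. I have not studied estimation of \eqref{new}, or which further restrictions give identification with discrete instruments.

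\begin{thebibliography}{99}

\bibitem[Brinch et~al.(2017)]{brinch}
Brinch, C.~N., Mogstad, M., and Wiswall, M. (2017). Beyond LATE with a discrete instrument. \emph{Journal of Political Economy}, 125(4):985--1039.

\bibitem[Folland(1999)]{folland}
Folland, G.~B. (1999). \emph{Real Analysis: Modern Techniques and Their Applications}, 2nd edition. Wiley.

\bibitem[Fr\"olich and Huber(2017)]{frolich}
Fr\"olich, M. and Huber, M. (2017). Direct and indirect treatment effects: causal chains and mediation analysis with instrumental variables. \emph{Journal of the Royal Statistical Society, Series B}, 79(5):1645--1666.

\bibitem[Gill and Robins(2001)]{gill}
Gill, R.~D. and Robins, J.~M. (2001). Causal inference for complex longitudinal data: the continuous case. \emph{Annals of Statistics}, 29(6):1785--1811.

\bibitem[Han(2021)]{han}
Han, S. (2021). Identification in nonparametric models for dynamic treatment effects. \emph{Journal of Econometrics}, 225(2):132--147.

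\bibitem[Heckman and Vytlacil(2005)]{hv}
Heckman, J.~J. and Vytlacil, E. (2005). Structural equations, treatment effects, and econometric policy evaluation. \emph{Econometrica}, 73(3):669--738.

\bibitem[Lee and Salani\'e(2018)]{lee}
Lee, S. and Salani\'e, B. (2018). Identifying effects of multivalued treatments. \emph{Econometrica}, 86(6):1939--1963. Numbering follows arXiv:1805.00057.

\bibitem[Mogstad et~al.(2018)]{mogstad}
Mogstad, M., Santos, A., and Torgovitsky, A. (2018). Using instrumental variables for inference about policy relevant treatment parameters. \emph{Econometrica}, 86(5):1589--1619.

\bibitem[Picchetti(2023)]{picchetti}
Picchetti, P. (2023). Identification in endogenous sequential treatment regimes. arXiv:2311.18555.

\bibitem[Robins(1986)]{robins}
Robins, J. (1986). A new approach to causal inference in mortality studies with a sustained exposure period: application to control of the healthy worker survivor effect. \emph{Mathematical Modelling}, 7:1393--1512.

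\bibitem[Sojitra and Syrgkanis(2024)]{sojitra}
Sojitra, R.~B. and Syrgkanis, V. (2024). Dynamic local average treatment effects. arXiv:2405.01463.

\end{thebibliography}

\section*{Appendix}

\subsection*{Proof of Proposition \ref{p:toy}}

Since $f'=a_1-a_0$, formula \eqref{old} reads
\[
\frac{N}{p_1}\left(\frac{b\,a_1}{f}-\frac{N_b\,(a_1-a_0)}{f^2}\right)=b\,a_1,
\]
with every function evaluated at $p_1$. This holds if $a_0=a_1$ is constant. Conversely, fix $p_1$ and take $b(v)=p_1-v$. Then $b(p_1)=0$ and $N_b(p_1)>0$, so $a_1(p_1)=a_0(p_1)$. As $p_1$ is arbitrary, $a_0=a_1$ and $f$ is constant. Taking $b=1$ now gives $N(p_1)=fp_1$, so $a_1=f$. \qed

\subsection*{Proof of Theorem \ref{main}}

Let $A_k=\{D^k=d^k\}$, with $A_0$ the sure event, and let $Q=q(W^{t-1},Z)$. By \textbf{SX}, $(W,V)$ is independent of $Z$. By \textbf{NA}, the choice equation and induction on $k$,
\begin{equation}\label{path}
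Y^k=W^k\ \text{on }A_k,\qquad P^k=Q^k\ \text{on }A_{k-1},\qquad A_k=\{V^k\in R(Q^k)\}.
\end{equation}
In particular, $A_{k-1}$ and the value of $H_{k-1}$ on that event are determined by $(W,V,Z^{k-1})$. Since $Z_k$ is independent of $(W,V)$ given $Z^{k-1}$, it is independent of $V_k$ given $H_{k-1}$ on $A_{k-1}$. This applies to every sequence $d$, so \textbf{C} gives $\Pr(D_k=1\mid H_{k-1},Z_k)=P_k$.

\medskip\noindent
\textbf{Step 1: the product telescopes.} The vector $Q^k$ is a function of $(W^{k-1},Z)$, so it is independent of $(W,V)$ given $W^{k-1}$. Hence
\begin{align}
|I_k(p_k)|\,F_k(dy_k\mid y^{k-1},p^k)
&=\Pr\big(A_k,\ Y_k\in dy_k\mid A_{k-1},\ Y^{k-1}=y^{k-1},\ P^k=p^k\big)\notag\\
&=\frac{\Pr\big(V^k\in R(p^k),\ W_k\in dy_k\mid W^{k-1}=y^{k-1}\big)}
{\Pr\big(V^{k-1}\in R(p^{k-1})\mid W^{k-1}=y^{k-1}\big)},\label{factor}
\end{align}
with $0/0=0$. The first equality holds because $P_k$ is the propensity score. The second substitutes \eqref{path} and then drops the condition $Q^k=p^k$ by the independence just noted.

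Write $\nu_k^p(dy^k)=\Pr(W^k\in dy^k,\ V^k\in R(p^k))$, with $\nu_0^p=1$. Multiplying $\nu^p_{k-1}$ by the ratio in \eqref{factor} gives $\nu_k^p$. Therefore, for almost every $p\in O$,
\begin{equation}\label{law}
|R(p)|\prod_{k=1}^tF_k(dy_k\mid y^{k-1},p^k)=\Pr\big(W\in dy,\ V\in R(p)\big).
\end{equation}

To justify ``almost every'', let $E$ be the set of $(y^{k-1},p^k)$ at which the first and last kernels in \eqref{factor} differ. It is Borel, since the kernels can be compared on rational half-lines. The identity holds almost surely on $A_{k-1}$, so the event
\[
\big\{(W^{k-1},p^k)\in E,\ V^{k-1}\in R(p^{k-1})\big\}
\]
has probability zero when $p$ is replaced by $Q$. Given $(W,V)=(w,v)$, the law of $Q$ is that of $q(w^{t-1},Z)$. By \textbf{S}, the set of $p\in O$ for which the event occurs therefore has volume zero, almost surely. By Fubini's theorem, the event has probability zero for almost every fixed $p\in O$. For such $p$, \eqref{factor} holds $\nu_{k-1}^p$-almost everywhere, which is what the multiplication requires.

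\medskip\noindent
\textbf{Step 2: differences over a box.} Integrating $y_t$ and then $1$ against \eqref{law} gives
\[
G_d(p)=\E\big[W_t\one\{V\in R(p)\}\big],\qquad |R(p)|=\Pr(V\in R(p))
\]
for almost every $p\in O$. The first identity is \eqref{rect}. Both right sides are continuous by dominated convergence, because no $V_k$ has atoms. With the continuous version of $G_d$, both identities thus hold throughout $O$.

Let $B$ be a box with closure in $O$. Differencing $\one\{V_k\in I_k(p_k)\}$ between $\beta_k$ and $\alpha_k$ gives $(-1)^{1-d_k}\one\{\alpha_k<V_k\le\beta_k\}$, so $s\,\Delta_B\one\{V\in R(\cdot)\}=\one\{V\in B\}$. Applying $s\Delta_B$ to the second identity gives $\Pr(V\in B)=|B|$. Hence $V$ has density one on $O$. Applying it to the first gives
\[
s\,\Delta_BG_d=\E\big[W_t\one\{V\in B\}\big]=\int_Bm_d(v)\,dv .
\]
Take $B=\prod_k(p_k,p_k+\delta]$, divide by $|B|$ and let $\delta\downarrow0$. The averages of an integrable function over these cubes converge to its value at each point of continuity, and at almost every point by Lebesgue's differentiation theorem \citep[Theorem 3.21]{folland}. This proves \eqref{new}. If $O=(0,1)^t$, then $V$ is uniform on the cube and $\E[W_t]=\int_O m_d$. \qed

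\subsection*{Proof of Corollary \ref{cor}}

For (c), $Q=q(Z)$ is independent of $(W,V)$. By \eqref{path},
\[
\E[\one\{D=d\}Y_t\mid Q=p]=\E[W_t\one\{V\in R(p)\}]=G_d(p),
\]
and \eqref{new} applies. Part (a) is the case $t=1$, where $P=Q$.

For (b), condition (i) gives $h(y^{t-1},p)=|R(p)|\int y_t\,F_t(dy_t\mid y^{t-1},p)$ at almost every value of $(Y^{t-1},P)$. By the null-set argument of Step 1 with $k=t$, this holds $\nu^p_{t-1}$-almost everywhere for almost every $p\in O$. Step 1 also shows that $\nu_{t-1}^p=|R(p^{t-1})|\prod_{k<t}F_k$ for almost every such $p$. Thus
\[
G_d(p)=\int h(y^{t-1},p)\prod_{k<t}F_k(dy_k\mid y^{k-1}),
\]
where the weights are free of $p$ by (ii). By (iii), the right side is continuous, so the equality holds throughout $O$, and it may be differentiated under the integral. This turns \eqref{new} into \eqref{old}. \qed

\subsection*{Proof of Proposition \ref{p:supp}}

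Let $V_1,V_2,\varepsilon$ be uniform on $(0,1)$ and let $\xi\in\{0,1\}$ be a fair coin, all independent of each other and of $Z$. Set
\[
Y_1(0)=Y_1(1)=\xi,\qquad P_1=Z_1,\qquad P_2=(Z_2+2Y_1)/3 .
\]
Let $\gamma$ equal $1$ on $(0,\frac13]$, $-1$ on $(\frac13,\frac23]$ and $0$ on $(\frac23,1)$. For $|c|\le\frac14$ define
\[
Y_2(1,1)=\one\Big\{\varepsilon\le\tfrac12+c\big[\xi\gamma(V_2)+(1-\xi)(1-\gamma(V_2))\big]\Big\},
\]
and let the other second-period potential outcomes be zero. With treatments and observed outcomes generated as in Section 2, \textbf{NA}, \textbf{C} and \textbf{SX} hold. Averaging over $\xi$ and $\varepsilon$ gives $m_{(1,1)}\equiv(1+c)/2$.

The law of $(Z,D_1,Y_1,D_2)$ does not involve $c$, and $Y_2=0$ unless $D=(1,1)$. Given $Z$, $Y_1$ and $D=(1,1)$, the variable $V_2$ is uniform on $(0,P_2)$. If $Y_1=0$, then $P_2<\frac13$ and $1-\gamma(V_2)=0$. If $Y_1=1$, then $P_2>\frac23$ and $\int_0^{P_2}\gamma(v)\,dv=0$. In both cases $Y_2$ is conditionally a fair coin. The distribution of the data is therefore the same for every $c$. \qed

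\end{document}
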